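# One Score for All Alternatives: What a GRASP Histogram Can Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GRASP test of Javanmard and Mehrabi ranks the score of each observation among the scores of simulated counterfeits, and certifies misfit when the pooled ranks are far from uniform. The scores known to be optimal depend on the unknown label distribution. We ask how much one score, fixed in advance, can reveal about all alternatives at once.

For binary models bounded away from 0 and 1, the answer is a kernel discrepancy. Up to constants, every distribution-free score is dominated by a bounded kernel, and every bounded kernel is dominated by a score. For a balanced model, the exact worst-case price of turning a kernel into a score is Grothendieck's constant.

This gives, for any number $m$ of classes, a scalar probability integral transform that is uniform exactly when the classifier is calibrated. Its distance from uniform can be guaranteed to be at least $\omega(c\cdot\text{smooth calibration error})$, for some $c>0$, if and only if
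$$\int_0^1\omega(t)^2\,t^{-m}\,dt<\infty .$$
We also determine the order of the number of bins required, and the exact worst-case loss of a score that knows the truth.

## 1 Introduction

A common way to check a probabilistic model is to simulate outcomes from it, rank the observed outcome among them, and inspect the histogram of ranks. GRASP [JM24] makes this check quantitative for a binary classifier $\hat\eta$ with true regression function $\eta$. Whatever score is used for ranking, the $f$-divergence of the histogram from uniform is a lower bound on
$$\mathbb E\big[D_f(\mathsf{Bern}(\eta(X))\,\|\,\mathsf{Bern}(\hat\eta(X)))\big].$$

The bound can be vacuous. Distribution-free GRASP computes each rank at a fixed feature vector and then discards that vector, so errors in different regions can cancel. Its default score gives a flat histogram for every calibrated classifier, however poor the fit. A likelihood-ratio score prevents cancellation, but requires knowing $\eta$. This suggests the following question:

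*(∗) Is there one score that exposes every misfit, and how much of the misfit can one score be guaranteed to expose?*

Such a score exists, for any outcome space. For binary labels, the guarantees that a score can offer are, up to constants, those offered by a kernel. This equivalence lets us compute the best guarantee in several settings, including multiclass calibration.

### 1.1 Related works

**Choice of score.** Javanmard and Mehrabi find the optimal, $\eta$-dependent score for model-X GRASP. In the distribution-free setting they identify a Jensen gap and leave its minimization open [JM24, Section 3.5]. In simulation-based calibration, Modrák et al. [M+23, Theorem 6], following [SFAM19], show that each wrong model is exposed by its own density ratio. We reverse the quantifiers, so that the score precedes the alternative. Chen and Lei [CL26] train a distinguisher on labeled data. Our upper bounds also cover trained GRASP scores, conditionally on their training sample.

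**Calibration.** For binary outcomes, the randomized probability integral transform (PIT) is uniform exactly when the forecast is calibrated [GR13, Theorem 2.11]. This fails for three outcomes [GR23, Example 2.4]; see [RYG26] for recent work on the resulting hierarchy. We restore the equivalence by changing the score. Smooth calibration comes from [KF08]. Kernel calibration errors are studied in [WLZ19] and compared with smooth calibration for binary outcomes in [BGHN23]. Those statistics keep the predictions, whereas a rank histogram discards them.

**Tools.** Trace bounds for constrained channels [ACT20] and factorization norms in local privacy [ENU20] are the closest precedents for our Hilbert space arguments. We use Grothendieck's inequality in its standard dual form [Pis12]. Lemma A.2 is a form of Maurey's extension of it [Mau74], which we prove by iterated truncation in the spirit of [Ble14]. The reduction to few bins follows the ideas of [Kas77, KM15]. Lemma A.3 is a smoothing inequality of the type used in [BL21].

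### 1.2 Summary of contributions and organization

- Section 2 defines the divergence exposed by a score.
- Section 3 proves the equivalence between scores and kernels, with sharp conversion constants for balanced models. It also bounds the number of bins needed.
- Section 4 determines which guarantees a PIT histogram can give for multiclass calibration.
- Section 5 shows that little is lost if either $\eta$ or the feature distribution is known.
- Section 6 works out three examples. The proofs are in Appendix A.

### 1.3 Notation

All spaces are standard Borel and all maps are Borel. We write $[N]=\{1,\dots,N\}$, and $e_y$ for a coordinate vector. Total variation distance is half the $L^1$ distance, and logarithms are natural. The relation $A\asymp B$ means that $A/B$ lies between two positive constants.

## 2 Problem formulation

Let $(X,Y)\sim P$ on $\mathcal X\times\mathcal Y$, and let $Q_x$ be the model's law for $Y$ given $X=x$. Put $P^\circ=P_X\otimes Q$, so that a perfect fit means $P=P^\circ$. Let $\zeta$ be an independent uniform variable on $[0,1]$.

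**Definition 2.1** (score and rank). A *score* is a real function $T(x,y,\zeta)$ such that, for each $x$, the distribution function $F_x$ of $T(x,\tilde Y,\zeta)$ with $\tilde Y\sim Q_x$ is continuous. Its *rank* and *exposed divergence* are
$$U=F_X(T(X,Y,\zeta)),\qquad D_f(T,P)=D_f\big(\mathcal L(U)\,\|\,\mathsf{Unif}[0,1]\big).$$
We write $\mathsf{TV}(T,P)$ and $\mathsf{KL}(T,P)$ for the two main cases. The total variation distance of $\lceil LU\rceil$ from the uniform law on $[L]$ is $\mathsf{TV}_L(T,P)$, and $\mathsf{TV}_\infty=\mathsf{TV}$.

For $Q_x=\mathsf{Bern}(\hat\eta(x))$ these are the scores $T(x,w)$ of [JM24]. The correspondence is $w=\hat\eta\zeta$ if $y=1$, and $w=\hat\eta+(1-\hat\eta)\zeta$ if $y=0$.

With $M$ counterfeits, GRASP observes $1+\mathsf{Bin}(M,U)$ and groups it into $L$ equal bins. The divergence of the bin probabilities from uniform is at most $D_f(T,P)$ by data processing. It tends to $D_f(T,P)$ as $L\to\infty$ by lower semicontinuity. GRASP consistently rejects a tolerance $\tau$ exactly when the bin divergence exceeds $\tau$. Thus **$D_f(T,P)$ is the threshold above which no amount of data lets the score $T$ reject consistently.** The quantity $\mathsf{TV}_L$ corresponds to binning $U$ directly, as in [JM24, Algorithm 2].

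**Lemma 2.2.** *Let $c(\cdot\mid x,y)$ be probability densities on $[0,1]$ with*
$$\int c(u\mid x,y)\,Q_x(dy)=1\quad\text{for all $x$ and almost all $u$}.\tag{1}$$
*Then some score has $c(\cdot\mid x,y)$ as the density of $U$ given $(X,Y)=(x,y)$. Conversely, if $\mathcal Y$ is finite, every score has such densities at all $x$ for which $Q_x$ has full support.*

The proof is in Section A.1.

**Definition 2.3** (kernel discrepancy). A *feature map* is a map $\phi$ into the unit ball of $\ell^2$. For a finite signed measure $\nu$ on its domain, put $\|\nu\|_\phi=\|\int\phi\,d\nu\|$.

This is the maximum mean discrepancy of the kernel $\langle\phi(z),\phi(z')\rangle$.

Finally, *Grothendieck's constant* $K_G$ is the least $C$ such that
$$\sum_{i,j}A_{ij}\langle v_i',v_j\rangle\le C\max_{r_i,s_j=\pm1}\sum_{i,j}A_{ij}r_is_j\tag{2}$$
for all real matrices $A$ and all vectors in the unit ball of $\ell^2$. It satisfies $1.67<K_G<1.79$. For positive semidefinite $A$, with $v'=v$ and $r=s$, the least constant is $\pi/2$. See [Pis12, AN06] for both facts.

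## 3 Distribution-free setting

### 3.1 Scores and kernels

For binary labels, the misfit is described by the signed measure $\nu_P=(\eta-\hat\eta)P_X$. Its total mass in absolute value is $\mathbb E|\eta(X)-\hat\eta(X)|$.

**Theorem 3.1.** *Suppose $a\le\hat\eta\le1-a$, where $0<a\le1/2$.*

*(i) For every score $T$ there is a feature map $\phi$ on $\mathcal X$ such that, for all $P$,*
$$\mathsf{TV}(T,P)\le\frac{\|\nu_P\|_\phi}{2\sqrt{a(1-a)}},\qquad \mathsf{KL}(T,P)\le\frac{\|\nu_P\|_\phi^2}{a(1-a)}.$$

*(ii) For every feature map $\phi$ on $\mathcal X$ and every $C>K_G$ there are scores $T,T'$ such that, for all $P$,*
$$\mathsf{TV}(T,P)\ge\frac{\|\nu_P\|_\phi}{2(1-a)C},\qquad \mathsf{KL}(T',P)\ge\frac{\|\nu_P\|_\phi^2}{\pi(1-a)^2}.$$

*(iii) For $\hat\eta\equiv1/2$, the bounds in (ii) are $\|\nu_P\|_\phi/C$ and $\frac4\pi\|\nu_P\|_\phi^2$. The first statement is false for every $C<K_G$, and the second is false for every coefficient larger than $4/\pi$, even on finite feature spaces.*

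The proof is in Section A.2. The scores in (ii) use neither $\eta$ nor $P_X$.

The theorem answers (∗) for any class $\mathcal A$ of alternatives. With $\kappa(\mathcal A)=\sup_\phi\inf_{P\in\mathcal A}\|\nu_P\|_\phi$, it gives
$$\frac{\kappa(\mathcal A)}{2(1-a)K_G}\ \le\ \sup_T\inf_{P\in\mathcal A}\mathsf{TV}(T,P)\ \le\ \frac{\kappa(\mathcal A)}{2\sqrt{a(1-a)}}.\tag{3}$$

### 3.2 A score without blind spots

Turning a kernel into a score requires neither binary labels nor a bound on the model.

**Theorem 3.2.** *For every model $Q$ and every feature map $\phi$ on $\mathcal X\times\mathcal Y$, some score satisfies*
$$\mathsf{TV}(T,P)\ge\tfrac18\|P-P^\circ\|_\phi\quad\text{for all }P.$$
*In particular, there is a score, depending only on $Q$, whose rank is uniform if and only if $P=P^\circ$.*

The proof is in Section A.3.

### 3.3 Choice of the number of bins

These scores may oscillate at arbitrarily fine scales, so a given histogram need not resolve them. When the feature map takes finitely many values, a linear number of bins suffices.

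**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. For every model $Q$, every feature map $\phi$ on $\mathcal X\times\mathcal Y$ taking at most $N$ values, and every $L\ge CN$, some score satisfies*
$$\mathsf{TV}_L(T,P)\ge c\,\|P-P^\circ\|_\phi\quad\text{for all }P.$$

The proof is in Section A.4.

## 4 Multiclass calibration

Let $\mathcal Y=[m]$ with $m\ge2$, and let $X$ be the classifier's predicted probability vector, so that $Q_x(y)=x_y$. Then $P=P^\circ$ says that the classifier is *calibrated*: $\mathbb P(Y=y\mid X)=X_y$ for all $y$. The usual randomized PIT is the rank of the score $y+\zeta$.

Identify the simplex with a subset of $[0,1]^{m-1}$ by dropping the last coordinate. The *smooth calibration error* is
$$\mathsf{sCE}(P)=\max_{y}\sup_h\ \mathbb E\big[h(X)(\mathbb 1\{Y=y\}-X_y)\big],$$
where $h:[0,1]^{m-1}\to[-1,1]$ ranges over 1-Lipschitz functions. It lies in $[0,1]$ and vanishes exactly under calibration.

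We seek bounds $\mathsf{TV}(T,P)\ge\omega(c\,\mathsf{sCE}(P))$. Mixing $P$ with $P^\circ$ multiplies $\mathsf{TV}$ and $\mathsf{sCE}$ by the same factor. The best $\omega$ for any score therefore has $\omega(t)/t$ nondecreasing, and we restrict attention to such functions.

**Theorem 4.1.** *Let $\omega:[0,1]\to[0,\infty)$ have $\omega(0)=0$ and $\omega(t)/t$ nondecreasing. The following are equivalent.*

*(a) There are a score $T$ and $c\in(0,1]$ with $\mathsf{TV}(T,P)\ge\omega(c\,\mathsf{sCE}(P))$ for all $P$.*

*(b) $\int_0^1\omega(t)^2t^{-m}\,dt<\infty$.*

A linear bound is thus possible for two classes and for no larger number. For $m\ge3$ and $\gamma\ge0$, the function $t^{(m-1)/2}\log^{-\gamma}(e/t)$ is attainable exactly when $\gamma>1/2$.

The next result treats a score tuned to one error level and a histogram with $L$ bins. Put
$$\tau_L(\varepsilon)=\sup_T\ \inf\{\mathsf{TV}_L(T,P):\mathsf{sCE}(P)\ge\varepsilon\}.$$

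**Theorem 4.2.** *There are $c,C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. If $L\le c\,\varepsilon^{-(m-1)}$, then $\tau_L(\varepsilon)=0$. If $C\varepsilon^{-(m-1)}\le L\le\infty$, then*
$$\tau_L(\varepsilon)\asymp\begin{cases}\varepsilon,&m=2,\\ \varepsilon/\sqrt{\log(1/\varepsilon)},&m=3,\\ \varepsilon^{(m-1)/2},&m\ge4.\end{cases}$$
*All constants depend only on $m$.*

Both theorems are proved in Section A.5. A constant factor in the number of bins separates having no guarantee from having one of the best possible order.

## 5 Model-X setting and oracle scores

We now compare with procedures that know more. In this section $\mathcal Y$ is finite and every $Q_x$ has full support.

### 5.1 Known feature distribution

Model-X GRASP draws its counterfeits from $P^\circ$. Its limiting rank is $F(T)$, where $F$ is the distribution function of $T$ under $P^\circ$.

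Take for $T$ any Borel injection of $\mathcal X\times\mathcal Y\times[0,1]$ into $\mathbb R$. Then $F$ is continuous and $F^{-1}(F(T))=T$ almost surely under $P^\circ$, hence also under $P$. This one score therefore exposes the whole of $D_f(P\|P^\circ)$, for every $P$ and $f$.

### 5.2 Known label distribution

Return to distribution-free ranks. At each $x$, order the labels by decreasing $P(y\mid x)/Q_x(y)$, breaking ties by index. Let $T^*$ be the position of $y$ in this order, plus $\zeta$.

**Theorem 5.1.** *The score $T^*$ maximizes $D_f(\cdot,P)$ for every convex $f$. If $P$ has KL divergence $\tau<\infty$ and total variation distance $\tau'$ from $P^\circ$, then*
$$\mathsf{KL}(T^*,P)\ge\tau-\log(1+\tau),\qquad \mathsf{TV}(T^*,P)\ge1-\sqrt{1-\tau'}.$$
*Over binary models and laws $P$, neither bound can be improved at any $\tau>0$ or $\tau'\in(0,1)$.*

The proof is in Section A.6. This identifies the score minimizing the total gap in [JM24, Section 3.5], and the worst value of that gap. The extremal KL example uses the optimal input of the exponential noise channel [Ver96]. A similar logarithmic loss occurs in channel simulation [LE18].

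Knowing either $P_X$ or $\eta$ thus allows a score to expose at least half of the total variation misfit. The next examples show what happens when both are unknown to the procedure.

## 6 Examples

We use Bessel's inequality in the following form. If $r_1,\dots,r_J$ are orthogonal in $L^2(\mu)$ and $\phi$ is a feature map, then summing over the coordinates of $\phi$ gives
$$\sum_{j\le J}\|r_j\mu\|_\phi^2\le\max_j\|r_j\|_{L^2(\mu)}^2.\tag{4}$$

**Example 6.1 (Finitely many feature values).** Let $\mathcal X=[N]$ and $\hat\eta\equiv1/2$. With independent uniform signs $\sigma_x$,
$$\sup_T\inf_{P\ne P^\circ}\frac{\mathsf{TV}(T,P)}{\mathbb E|\eta(X)-\hat\eta(X)|}=\frac{\mathbb E|\sigma_1+\dots+\sigma_N|}{N}\sim\sqrt{\frac2{\pi N}}.$$

To see this, use (5) below with $s=(2y-1)\sigma_x(u)$. It gives $\mathsf{TV}=\mathbb E|\sum_x\nu_P(x)\sigma_x|$. By convexity and symmetry, for a given $\|\nu_P\|_1$ this is smallest when all $|\nu_P(x)|$ are equal. For the upper bound, average (6) over $\nu_P=\sigma/(2N)$, using $|b_x|\le2$ and convexity.

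**Example 6.2 (Smooth misfit).** Let $\mathcal X=[0,1]^d$ and $a\le\hat\eta\le1-a$. Let $\mathcal A$ consist of the laws for which $\eta-\hat\eta$ is $\beta$-Hölder with constant 1, where $0<\beta\le1$, and $\mathbb E|\eta-\hat\eta|\ge\varepsilon$. For small $\varepsilon$, the best guaranteed tolerance has order $\varepsilon^{1+d/(2\beta)}$.

For the lower bound, split the cube into $N\asymp\varepsilon^{-d/\beta}$ cells of diameter at most $(\varepsilon/2)^{1/\beta}$. Then $\sum|\nu_P(\text{cell})|\ge\varepsilon/2$, so the vector of cell indicators gives $\kappa\ge\varepsilon/(2\sqrt N)$.

For the upper bound, take $P_X$ uniform and the residuals $2^d\varepsilon\prod_k\cos(\pi\xi_kx_k)$, with integers $1\le\xi_k\le c\varepsilon^{-1/\beta}$. These define laws in $\mathcal A$ when $c$ is small. Apply (4) and then (3).

**Example 6.3 (Logistic alternatives).** Let $X\sim\mathsf N(0,I_d)$, $\hat\eta\equiv1/2$, and $\eta(x)=1/(1+e^{-\theta^{\mathsf T}x})$ for an unknown unit vector $\theta$. The misfit does not depend on $d$, but the best guaranteed tolerance has order $d^{-1/2}$.

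The upper bound is (4) applied to $\theta=e_1,\dots,e_d$. For the lower bound take $\phi(x)=x/\|x\|$. The variable $(\eta(X)-\frac12)\theta^{\mathsf T}X/\|X\|$ is nonnegative. It is at least $c/\sqrt d$ on the event $\{|\theta^{\mathsf T}X|\ge1,\ \|X\|\le3\sqrt d\}$, which has probability at least $1/5$.

## A Proofs of theorems and lemmas

### A.1 Proof of Lemma 2.2

Let $T(x,y,\cdot)$ be the quantile function of $c(\cdot\mid x,y)$. By (1), $T(x,\tilde Y,\zeta)$ is uniform. Hence $U=T(X,Y,\zeta)$, which has the required conditional density.

Conversely, $F_x(T(x,\tilde Y,\zeta))$ is uniform because $F_x$ is continuous. So the conditional laws of $U$ given $(x,y)$ average to Lebesgue measure under $Q_x$. When all the weights are positive, each law is absolutely continuous. Jointly Borel versions of their densities satisfy (1). ∎

We record two consequences. First, let $s(x,y,u)\in[-1,1]$ have mean zero under $y\sim Q_x$ for each $(x,u)$. Take $c=1+s(x,y,2u)$ for $u\le1/2$, and $c=1-s(x,y,2u-1)$ otherwise. The resulting score satisfies
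$$\mathsf{TV}(T,P)=\frac12\int_0^1|\mathbb E_P\,s(X,Y,u)|\,du.\tag{5}$$

Second, for a binary model with $0<\hat\eta<1$ and any score, put $b_x=c(\cdot\mid x,1)-c(\cdot\mid x,0)$. By (1), $c(\cdot\mid x,y)=1+(y-\hat\eta(x))b_x$. The density $\psi$ of $U$ therefore satisfies
$$\psi-1=\int b_x\,\nu_P(dx),\qquad \int_0^1b_x=0,\qquad -\frac1{1-\hat\eta(x)}\le b_x\le\frac1{\hat\eta(x)}.\tag{6}$$

### A.2 Proof of Theorem 3.1

**Lemma A.1.** *For every feature map $\phi$ on $\mathcal Z$ and every $C>K_G$, there is $S:\mathcal Z\times[0,1]\to[-1,1]$ such that, for all finite signed measures $\nu$,*
$$\|\nu\|_\phi\le C\int_0^1\Big|\int S(z,u)\,\nu(dz)\Big|\,du.$$

*Proof.* Let $\mathcal D$ be a countable dense subset of the unit ball. By (2) and the separation theorem, every finite submatrix of $(\langle v',v\rangle/K_G)_{v',v\in\mathcal D}$ is a convex combination of sign matrices $rs^{\mathsf T}$. Take a weak limit point of the corresponding laws on the compact space $\{\pm1\}^{\mathcal D}\times\{\pm1\}^{\mathcal D}$, and realize it on $[0,1]$. This gives sign functions with
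$$\int_0^1r_{v'}(u)s_v(u)\,du=\langle v',v\rangle/K_G\qquad(v',v\in\mathcal D).$$

Let $\delta=1-K_G/C$ and $\phi_0=\phi$. Recursively, let $v_j(z)$ be the first point of $\mathcal D$ within distance $\delta$ of $\phi_j(z)$, and put $\phi_{j+1}=(\phi_j-v_j)/\delta$. Then $\phi=\sum_{j\ge0}\delta^jv_j$. Define
$$S(z,u)=(1-\delta)\sum_{j\ge0}\delta^js_{v_j(z)}(u).$$
This function is Borel, is bounded by 1, and satisfies $\int r_{v'}(u)S(z,u)\,du=\langle v',\phi(z)\rangle/C$. Integrate against $\nu$ and take the supremum over $v'$. ∎

*Part (i).* By (6), $(1/\hat\eta-b_x)(b_x+1/(1-\hat\eta))\ge0$. Integrating over $u$ gives
$$\|b_x\|_2^2\le\frac1{\hat\eta(1-\hat\eta)}\le\frac1{a(1-a)}.$$
So $\phi(x)=\sqrt{a(1-a)}\,b_x$ is a feature map into $L^2[0,1]\cong\ell^2$, and $\|\psi-1\|_2=\|\nu_P\|_\phi/\sqrt{a(1-a)}$. Now use $\mathsf{TV}\le\frac12\|\psi-1\|_2$ and $\mathsf{KL}\le\|\psi-1\|_2^2$.

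*Part (ii).* For total variation, take $S$ from Lemma A.1 and apply (5) with
$$s(x,y,u)=\frac{(y-\hat\eta(x))\,S(x,u)}{1-a}.$$

For KL, realize independent standard Gaussians $g_i(u)$ on $[0,1]$. Put $G_v(u)=\sum_iv_ig_i(u)$, with value 0 where the series diverges. Use the same construction with $S(x,u)=\|\phi(x)\|\operatorname{sign}G_{\phi(x)}(u)$.

Let $v$ be the unit vector in the direction of $\int\phi\,d\nu_P$; if this integral is zero there is nothing to prove. Set $Z(u)=G_v(2u)$ for $u\le1/2$, and $Z(u)=-G_v(2u-1)$ otherwise. Under the uniform law, $Z$ is standard Gaussian. Since $\int G_v(u)S(x,u)\,du=\sqrt{2/\pi}\,\langle v,\phi(x)\rangle$, we have
$$\lambda:=\mathbb E_PZ(U)=\sqrt{2/\pi}\;\frac{\|\nu_P\|_\phi}{1-a}.$$
The Donsker–Varadhan inequality, applied to $\lambda Z$, gives $\mathsf{KL}\ge\lambda^2/2$.

*Part (iii).* Let $\mathcal X=[N]$ and $\phi(j)=v_j$, for arbitrary vectors in the unit ball. With $P_X$ uniform, every sufficiently small $\nu\in\mathbb R^N$ equals some $\nu_P$. By (6), $\psi-1=2\langle\nu,s(u)\rangle$ for some $s(u)\in[-1,1]^N$.

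Suppose a score satisfies the total variation bound with constant $C$. By homogeneity, $\|\sum_j\nu_jv_j\|\le C\int|\langle\nu,s(u)\rangle|\,du$ for all $\nu$. Apply this to each row of a matrix $A$ and sum:
$$\sum_{i,j}A_{ij}\langle v'_i,v_j\rangle\le\sum_i\Big\|\sum_jA_{ij}v_j\Big\|\le C\max_{s\in[-1,1]^N}\sum_i\Big|\sum_jA_{ij}s_j\Big|.$$
This is (2). If such a score exists for every $\phi$, then $C\ge K_G$.

Suppose instead that $\mathsf{KL}\ge\gamma\|\nu\|_\phi^2$. Replace $\nu$ by $t\nu$, divide by $t^2$ and let $t\to0$. This gives $2\int\langle\nu,s(u)\rangle^2du\ge\gamma\|\nu\|_\phi^2$. Summing over a rank-one decomposition of a positive semidefinite matrix $A$ yields
$$\gamma\sum_{i,j}A_{ij}\langle v_i,v_j\rangle\le2\max_{s\in\{\pm1\}^N}s^{\mathsf T}As.$$
If this holds for every $\phi$, then $2/\gamma\ge\pi/2$. ∎

### A.3 Proof of Theorem 3.2

Apply Lemma A.1 on $\mathcal X\times\mathcal Y$ with $C=2$, and put
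$$s(x,y,u)=\tfrac12\Big(S(x,y,u)-\int S(x,y',u)\,Q_x(dy')\Big).\tag{7}$$
Then $\mathbb E_Ps=\frac12\int S\,d(P-P^\circ)$, and (5) gives the inequality.

For the last claim take $\phi=(2^{-j/2}\mathbb 1_{B_j})_{j\ge1}$, where $(B_j)$ is a countable algebra generating the Borel sets. Then $\|P-P^\circ\|_\phi=0$ only if $P=P^\circ$. Conversely, every score has a uniform rank when $P=P^\circ$. ∎

### A.4 Proof of Theorem 3.3

**Lemma A.2.** *There is an absolute $c_0>0$ with the following property. For any $v_1,\dots,v_N$ in the unit ball of $\ell^2$, some random vector $S\in[-1,1]^N$ satisfies*
$$\mathbb P\Big(|\langle\nu,S\rangle|\ge c_0\Big\|\sum_i\nu_iv_i\Big\|\Big)\ge\frac12\quad\text{for all }\nu\in\mathbb R^N.$$

*Proof.* Let $\delta=1/32$, and write $[\cdot]_B$ for coordinatewise clipping to $[-B,B]$. Choose $B$ so that $\mathbb E(g-[g]_B)^2\le\delta^2$ for every centered Gaussian $g$ of variance at most 1.

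Let $\Gamma_0$ be the Gram matrix of the $v_i$. Recursively, take independent $G_j\sim\mathsf N(0,\Gamma_j)$ and put
$$R_j=G_j-[G_j]_B,\qquad\Gamma_{j+1}=\delta^{-2}\,\mathbb E R_jR_j^{\mathsf T}.$$
By induction, every $\Gamma_j$ has diagonal entries at most 1. Define $S=(2B)^{-1}\sum_{j\ge0}2^{-j}[G_j]_B$.

Fix $\nu$ and let $\sigma_j^2=\nu^{\mathsf T}\Gamma_j\nu\le\|\nu\|_1^2$. We may assume $\sigma_0>0$. Choose $j$ to maximize $2^{-j}\sigma_j$. Then $2^{-j}\sigma_j\ge\sigma_0$ and $\sigma_{j+1}\le2\sigma_j$. Write
$$2^{j+1}B\langle\nu,S\rangle=\langle\nu,G_j\rangle+Z-\langle\nu,R_j\rangle,$$
where $Z$ collects the other terms and is independent of $G_j$. The bound on the Gaussian density and Markov's inequality give, respectively,
$$\mathbb P\big(|\langle\nu,G_j\rangle+Z|\le\sigma_j/4\big)\le\frac1{2\sqrt{2\pi}}<\frac14,$$
$$\mathbb P\big(|\langle\nu,R_j\rangle|\ge\sigma_j/8\big)\le\frac{64\delta^2\sigma_{j+1}^2}{\sigma_j^2}\le\frac14.$$
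Outside these two events, $|\langle\nu,S\rangle|\ge2^{-j}\sigma_j/(16B)\ge\sigma_0/(16B)$. ∎

Apply the lemma to the values $v_i$ of $\phi$, and draw $J=\lfloor L/2\rfloor$ independent copies $S_1,\dots,S_J$ of $S$. Each set $\{s:|\langle\nu,s\rangle|\ge t\}$ is a union of two halfspaces, so this class of sets has VC dimension $O(N)$. The expected largest deviation between their empirical frequencies and their probabilities is therefore $O(\sqrt{N/J})$ [Vsh18, Section 8.3].

For $L\ge CN$, fix a realization in which this deviation is at most $1/4$. Then
$$\frac1J\sum_{j\le J}|\langle\nu,S_j\rangle|\ge\frac{c_0}4\Big\|\sum_i\nu_iv_i\Big\|\quad\text{for all }\nu.$$

View $S_j$ as a function of $(x,y)$ through the value of $\phi$, and center it as in (7) to obtain $s_j$. Let $c(u\mid x,y)$ equal $1+s_j(x,y)$ on bin $2j-1$, $1-s_j(x,y)$ on bin $2j$, and 1 on any remaining bin. Put $\nu_i=(P-P^\circ)(\phi=v_i)$. Lemma 2.2 gives a score with
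$$\mathsf{TV}_L(T,P)=\frac1{2L}\sum_{j\le J}|\langle\nu,S_j\rangle|\ge\frac{c_0}{24}\|P-P^\circ\|_\phi.\qquad∎$$

### A.5 Proofs of Theorems 4.1 and 4.2

Put $d=m-1$. For $\xi\in\mathbb Z^d$ write $|\xi|=\max(1,\|\xi\|_\infty)$ and $\hat\nu(\xi)=\int e^{i\pi\xi\cdot x}\nu(dx)$. Complex coordinates of a feature map stand for pairs of real coordinates. Define
$$\nu_y(B)=(P-P^\circ)(B\times\{y\}).$$
Each $\nu_y$ has total mass at most 1 in absolute value.

In both $\mathbb Z^d$ and $\{1,2,\dots\}^d$, the number of points with $|\xi|=r$ has order $r^{d-1}$. Two facts follow for either index set. Since $\omega$ is nondecreasing, for each $b\in(0,1]$,
$$\sum_\xi\omega(b/|\xi|)^2<\infty\iff\int_0^1\omega(t)^2t^{-m}dt<\infty.\tag{8}$$
Also, for $R\ge2$,
$$\Sigma(R):=\sum_{|\xi|\le R}|\xi|^{-2}\asymp\begin{cases}1,&d=1,\\\log R,&d=2,\\R^{d-2},&d\ge3.\end{cases}\tag{9}$$

**Lemma A.3.** *There is $A=A(d)\ge1$ with the following property. If $\nu$ is a signed measure on $[0,1]^d$ with $|\nu|([0,1]^d)\le1$, $h$ is 1-Lipschitz with $|h|\le1$, and $R\ge1$ is an integer, then*
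$$\int h\,d\nu\le\frac AR+A\Big(\sum_{|\xi|\le R}\frac{|\hat\nu(\xi)|^2}{|\xi|^2}\Big)^{1/2}.$$

*Proof.* Extend $h$ by reflection to be 2-periodic in each coordinate. By Parseval's identity for $h$ and its gradient, its Fourier coefficients satisfy $\sum_\xi|\xi|^2|h_\xi|^2=O(1)$.

Convolve $h$ with a product of Jackson kernels. This product is a probability density on the torus, is a trigonometric polynomial of degree at most $R$ in each variable, and has first absolute moment $O(1/R)$. The convolution changes $h$ by $O(1/R)$ uniformly, removes all frequencies with $|\xi|>R$, and increases no $|h_\xi|$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 4.1, (b) implies (a).** We may assume $\omega\not\equiv0$. By (8), $Z=\sum_{\xi\in\mathbb Z^d}\omega(1/|\xi|)^2$ is finite and positive. Define the feature map
$$\phi(x,y)=Z^{-1/2}\big(\omega(1/|\xi|)\,e^{i\pi\xi\cdot x}\big)_{\xi}\otimes e_y.$$
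Suppose $\rho=\mathsf{sCE}(P)>0$, and put $R=\lceil2A/\rho\rceil$. By Lemma A.3, some $y$ satisfies
$$\sum_{|\xi|\le R}\frac{|\hat\nu_y(\xi)|^2}{|\xi|^2}\ge\Big(\frac\rho{2A}\Big)^2\ge R^{-2}.$$
For $|\xi|\le R$, monotonicity of $\omega(t)/t$ gives $\omega(1/|\xi|)\ge R\,\omega(1/R)/|\xi|$. Hence
$$\|P-P^\circ\|_\phi\ge Z^{-1/2}\omega(1/R)\ge Z^{-1/2}\omega\big(\rho/(2A+1)\big).$$
Apply Theorem 3.2. The outer constant can be moved inside $\omega$, because $\lambda\omega(t)\ge\omega(\lambda t)$ for $0<\lambda\le1$.

**Theorem 4.1, (a) implies (b).** On the cube $\mathcal C=[\frac1{2m},\frac1m]^d$, all $m$ predicted probabilities are at least $a=1/(2m)$. Given a law $\mu$ on $\mathcal C$ and a function $g$ with $|g|\le1$, let $P_{\mu,g}$ have $X\sim\mu$ and conditional label probabilities $x+a\,g(x)(e_1-e_2)$. Then $\nu_1=ag\mu$.

For any score, (1) gives $0\le c(u\mid x,y)\le1/a$ on $\mathcal C$. So under $P_{\mu,g}$,
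$$\psi-1=\int g(x)\beta_x\,\mu(dx),\qquad\beta_x=a\big(c(\cdot\mid x,1)-c(\cdot\mid x,2)\big),\qquad|\beta_x|\le1.\tag{10}$$

Take $\mu$ uniform. For $\xi\in\{1,2,\dots\}^d$ put $g_\xi(x)=\prod_k\cos(2\pi m\xi_kx_k)$ and $P_\xi=P_{\mu,g_\xi}$. The $g_\xi$ are orthogonal in $L^2(\mu)$, with squared norm $2^{-d}$. Bessel's inequality at each $u$, followed by integration over $u$, gives
$$\sum_\xi\mathsf{TV}(T,P_\xi)^2\le\frac14\quad\text{for every score }T.\tag{11}$$
On the other hand, taking $h$ to be a small constant multiple of $g_\xi/|\xi|$ shows that
$$\mathsf{sCE}(P_\xi)\ge c_1/|\xi|,\qquad c_1=c_1(m)\in(0,1].\tag{12}$$
Thus (a) implies $\sum_\xi\omega(cc_1/|\xi|)^2\le1/4$, and (8) gives (b). ∎

**Theorem 4.2, upper bound.** Put $R=c_1/\varepsilon$. Suppose $\mathsf{TV}(T,P)\ge t$ whenever $\mathsf{sCE}(P)\ge\varepsilon$. For $|\xi|\le R$, the function $(|\xi|/R)g_\xi$ defines a law with error at least $\varepsilon$, by (12). Since (10) is linear in $g$, we get $\mathsf{TV}(T,P_\xi)\ge tR/|\xi|$.

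Now (11) gives $t\le1/(2R\sqrt{\Sigma(R)})$. By (9) and $\mathsf{TV}_L\le\mathsf{TV}$, this is the stated upper bound for every $L$.

**Theorem 4.2, lower bound.** Let $q$ round $[0,1]^d$ to a grid of $O(\varepsilon^{-d})$ points, moving each point by at most $\varepsilon/2$. If $\mathsf{sCE}(P)\ge\varepsilon$, then for some $y$ the image measure $q_*\nu_y$ satisfies $\sup_h\int h\,d(q_*\nu_y)\ge\varepsilon/2$.

Put $R=\lceil4A/\varepsilon\rceil$ and, with $\xi$ ranging over $\mathbb Z^d$,
$$\phi(x,y)=\Sigma(R)^{-1/2}\big(|\xi|^{-1}e^{i\pi\xi\cdot q(x)}\big)_{|\xi|\le R}\otimes e_y.$$
Lemma A.3 gives $\|P-P^\circ\|_\phi\ge\varepsilon/(4A\sqrt{\Sigma(R)})$. This feature map takes $O(\varepsilon^{-d})$ values, so Theorem 3.3 and (9) give the lower bound.

**Theorem 4.2, too few bins.** Choose $x_1,\dots,x_L\in\mathcal C$ at mutual distance at least $2r$, where $r=c_2L^{-1/d}\le1$ and $c_2=c_2(m)>0$. For any score, the $L$ bin integrals of $\beta_{x_i}$ form a vector with coordinate sum zero. These $L$ vectors lie in a space of dimension $L-1$. Hence some combination of them vanishes, with coefficients satisfying $\sum_i|\gamma_i|=1$.

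Take $\mu=\sum_i|\gamma_i|\delta_{x_i}$ and $g(x_i)=\operatorname{sign}\gamma_i$. By (10), $\mathsf{TV}_L(T,P_{\mu,g})=0$. The values $h(x_i)=r\,g(x_i)$ extend to a 1-Lipschitz function bounded by 1, so $\mathsf{sCE}(P_{\mu,g})\ge ar$. This is at least $\varepsilon$ when $L\le(ac_2/\varepsilon)^d$. ∎

### A.6 Proof of Theorem 5.1

*Optimality.* Under $T^*$, the density $\psi_x$ of $U$ given $X=x$ is the decreasing rearrangement of the likelihood ratio under $Q_x$. For any other score and any Borel set $B$, the event $\{U\in B\}$ has probability $|B|$ under the model at $x$. By the Neyman–Pearson lemma, its true conditional probability is at most $\int_0^{|B|}\psi_x$.

Averaging over $x$ shows that the nonincreasing density $\mathbb E\psi_X$ majorizes the rank density of every score. The Hardy–Littlewood–Pólya inequality gives optimality for every convex $f$.

*Lower bounds.* Each $\psi_x$ is a mixture of uniform densities on intervals $[0,b]$. Such a density has KL divergence $\log(1/b)=\mathbb E[-\log U]-1$ from $\mathsf{Unif}[0,1]$, and total variation distance $1-b=\mathbb E[1-2U]$. Convexity and averaging over $x$ give, under $T^*$,
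$$\tau\le\mathbb E[-\log U]-1,\qquad\tau'\le\mathbb E[1-2U].$$

Apply the Donsker–Varadhan inequality to $-\theta\log U$ with $\theta=\tau/(1+\tau)$:
$$\mathsf{KL}(T^*,P)\ge\theta(1+\tau)+\log(1-\theta)=\tau-\log(1+\tau).$$
Next, let $t=\mathsf{TV}(T^*,P)$. The distribution function of $U$ satisfies $\Psi(u)\le\min(1,u+t)$. Hence $\tau'\le2\int_0^1(\Psi(u)-u)\,du\le2t-t^2$, which is the second bound.

*Sharpness for KL.* With probability $1/(1+\tau)$ let $\eta=\hat\eta=1/2$. Otherwise let $\eta=1$, and let $-\log\hat\eta$ be exponential with mean $1+\tau$. The KL misfit is $\tau$. The Laplace transform of $-\log U$ is
$$\frac1{1+\lambda}\Big(\frac1{1+\tau}+\frac{\tau}{1+\tau}\cdot\frac1{1+(1+\tau)\lambda}\Big)=\frac1{1+(1+\tau)\lambda}.$$
So $-\log U$ is exponential with mean $1+\tau$, and $\mathsf{KL}(T^*,P)=\tau-\log(1+\tau)$.

*Sharpness for total variation.* Let $\eta\equiv1$. Let $\hat\eta=\delta$ with probability $t$ and $\hat\eta=1-t$ otherwise, where $0<\delta\le1-t$. The rank density is at least 1 on $[0,1-t]$ and zero elsewhere, so $\mathsf{TV}(T^*,P)=t$. The misfit is $2t-t^2-t\delta$. Choose $\delta$ to make this equal to $\tau'$, and let $t$ decrease to $1-\sqrt{1-\tau'}$. ∎
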